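\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Ub}{\overline{U}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\op}{{\rm op}}
\newcommand{\tv}{d_{\rm TV}}
\DeclareMathOperator*{\osc}{osc}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A sharp threshold for the Gaussian approximation of local potentials in conductance-based neuron models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an axon carrying $N-1$ equally spaced ion channels that switch at rates of order $1/\e$, and the vector of potentials felt by these channels at a fixed time. For smooth irreducible kinetics and non-degenerate channel noise, we compute the limit of the total variation distance from this vector to the set of Gaussian laws when $(\e,N)\to(0,\infty)$ and $\e N^3$ converges. If the noise is also skewed somewhere along the axon, the distance tends to $0$ if and only if $\e N^3\to0$, and to $1$ if and only if $\e N^3\to\infty$.
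\end{abstract}

\section{Introduction}

This article is concerned with the relative speed of the two parameters of a stochastic neuron model: the time scale $\e$ of the ion channels and the size $N$ of their population. Genadot \cite{G} proved that the membrane potential approaches the solution of an averaged equation when $\e N^3\to0$. There the condition is only sufficient, and it arises from upper bounds on the solution of a Poisson equation. We ask whether some property of the model really changes when $\e N^3$ is of order one. We show that one does. For non-degenerate and skewed channel noise, this is exactly where the potentials felt by the channels at a given time cease to be jointly Gaussian in total variation. We also compute the whole transition.

The model is a piecewise deterministic Markov process in infinite dimension \cite{Au,BR}. The potential solves a heat equation whose sources are the channel currents, and each channel jumps at rates that depend on the potential near it. Averaging and a central limit theorem for fixed $N$ are due to Genadot and Thieullen \cite{GT1,GT2}. For fixed $\e$, laws of large numbers and central limit theorems for models of this type are found in \cite{Au,RTW,RT}, and error estimates for local averages in \cite{FMM}. These central limit theorems give convergence in law in a fixed function space. To our knowledge, neither a Gaussian approximation in total variation nor a necessary condition on $(\e,N)$ was known for this model.

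Total variation measures whether any statistical test can tell the channel model from its Gaussian substitute. A heuristic count explains the threshold. Differences of potential between neighbouring channels relax in time $N^{-2}$, during which a channel switches about $(\e N^2)^{-1}$ times. Each difference should therefore have a skewness of order $\sqrt{\e N^2}$. There are $N$ weakly dependent differences, so the skewness should become detectable when $N\cdot\e N^2$ is of order one.

Related questions have been studied for independent variables. Carpentier, Duval and Mariucci \cite{CDM} compare the small jumps of a discretely observed L\'evy process with Gaussian increments. Bubeck and Ganguly \cite{BG} prove an entropic central limit theorem for high-dimensional linear images of independent log-concave variables. R\'acz and Richey \cite{RR} find a transition profile of the same form as ours for Wishart matrices. In our case the noise is discrete and Markovian, the channels interact through the potential, and the observed vector is a nonlinear functional of the channel paths. The general techniques that we borrow are credited where they are used.

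Section \ref{sec_res} presents the model and the results. Section \ref{sec_appli} makes them explicit for two-state channels. The proofs are in Section \ref{sec_proof}.

\section{The model and main results}\label{sec_res}

We use the model of \cite[Section 3]{G}. Let $\psi\geq0$ be smooth, even and supported in $[-1,1]$, with $\psi(0)>0$ and $\int\psi=1$.\footnote{The mollifier of \cite{G} has a mass $m\neq1$. Replacing $(\psi,X,c_e)$ by $(\psi/m,mX,m^2c_e)$ does not change the local potentials.} Put $n=N-1$, $z_i=i/N$ and $\phi_i=N\psi(N(\cdot-z_i))$ for $1\leq i\leq n$. The channel at $z_i$ has a state $Y_t(i)$ in a finite set $E$. In state $e$ and at potential $\zeta$, it passes the current $J(e,\zeta)=c_e(v_e-\zeta)$, where $c_e\geq0$ and $v_e\in\R$. The membrane potential solves
\begin{equation}\label{model}
\partial_tX_t=\Delta X_t+\frac1N\sum_{i=1}^nJ(Y_t(i),U_i(t))\phi_i,\qquad U_i(t)=(X_t,\phi_i)_{L^2},
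\end{equation}
on $[0,1]$ with zero Dirichlet conditions. Channel $i$ jumps from $e$ to $e'$ at rate $\e^{-1}a_{ee'}(U_i(t))$, and no two channels jump together. We call $U(t)\in\R^n$ the vector of local potentials. The time $T>0$ is fixed.

\begin{assumption}\label{ass1}
Each rate $a_{ee'}$ is either identically zero, or positive and of class $C^2$. The non-zero rates define an irreducible chain. The initial potential $X_0$ is a fixed $C^2$ function vanishing at $0$ and $1$, and $Y_0\in E^n$ is deterministic and arbitrary.
\end{assumption}

We write $\kappa_r$ for cumulants of order $r$. Let $(y_t)_{t\in\R}$ be the stationary chain with rates $a_{ee'}(\zeta)$, and $J_t=J(y_t,\zeta)$. The mean current and its integrated cumulants are the continuous functions
\[
f(\zeta)=\EE J_0,\qquad\sigma^2(\zeta)=\int_\R\kappa_2(J_0,J_t)\dd t,\qquad\gamma(\zeta)=\int_{\R^2}\kappa_3(J_0,J_s,J_t)\dd s\dd t.
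\]
Replacing $J$ by $f$ in (\ref{model}) defines the averaged potential $\Xb^N$ and its local potentials $\Ub$. We denote by $\Xb$ the solution of $\partial_t\Xb=\Delta\Xb+f(\Xb)$ with the same initial and boundary data.

Let $K(t)$ be the symmetric matrix $K_{ij}(t)=N^{-1}(\phi_i,e^{t\Delta}\phi_j)$, and let $U^\circ_i(t)=(e^{t\Delta}X_0,\phi_i)$. With functions applied coordinatewise,
\begin{equation}\label{volterra}
U(t)=U^\circ(t)+\int_0^tK(t-s)J(Y_s,U(s))\dd s,
\end{equation}
and $\Ub$ solves the same equation with $f(\Ub)$ in place of $J$. Below, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ the maximum norm. Constants $c,C>0$ never depend on $\e$ or $N$.

\begin{proposition}\label{prop_bound}
Under Assumption \ref{ass1}, for every trajectory of the channels on $[0,T]$,
\[
|U|_\infty\leq C,\qquad|\dot U|_\infty\leq C\log N,\qquad\int_0^T|\dot U|^2\dd t\leq CN.
\]
The same bounds hold for $\Ub$, and $\Xb^N\to\Xb$ uniformly on $[0,T]\times[0,1]$.
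\end{proposition}
\begin{proof}
We have $\|\Delta e^{t\Delta}\|_{L^\infty\to L^\infty}\leq C/t$ and $\|\phi_i''\|_{L^1}\leq CN^2$. Hence, as operators for $|\cdot|_\infty$, and by symmetry also for $|\cdot|$,
\begin{equation}\label{Kop}
\|K(t)\|_\op\leq C,\qquad\|K'(t)\|_\op\leq C\min(N^2,1/t).
\end{equation}
The first bound follows from (\ref{volterra}) and Gronwall's lemma, and the second by differentiating (\ref{volterra}). The source in (\ref{model}) is then uniformly bounded. The energy estimate gives $\int_0^T\|\partial_tX\|_{L^2}^2\dd t\leq C$, which implies the third bound. The same arguments apply to $\Ub$. As their sources are bounded, the $\Xb^N$ are equicontinuous. Along a subsequence converging uniformly to some $X^*$, the sources converge weakly to $f(X^*)$. Thus $X^*=\Xb$ by uniqueness.
\end{proof}

\begin{assumption}\label{ass2}
For all $z\in[0,1]$, $\sigma(\Xb_T(z))>0$.
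\end{assumption}

Note that $\sigma(\zeta)=0$ only if all the states carry the same current at potential $\zeta$. The natural Gaussian substitute for $U(T)$ is $\Ub(T)+\sqrt\e\,u^G(T)$, where $u^G$ solves the linear fluctuation equation (compare \cite{GT2})
\[
u^G(t)=\int_0^tK(t-s)\big[f'(\Ub(s))u^G(s)\dd s+\sigma(\Ub(s))\dd B_s\big].
\]
Here $B$ is a standard Brownian motion in $\R^n$, and $f'(\Ub)$ and $\sigma(\Ub)$ act as diagonal matrices. With $\tv\in[0,1]$ the total variation distance between laws, set
\[
d^{\e,N}=\tv\big(U(T),\Ub(T)+\sqrt\e\,u^G(T)\big),\qquad d_*^{\e,N}=\inf_G\tv(U(T),G),
\]
where the infimum is over all Gaussian vectors $G$ in $\R^n$.

To describe the limit, let $\hat\psi(\theta)=\int\psi(x)\cos(\theta x)\dd x$ and
\[
k(\theta,s)=\sum_{l\in\Z}\hat\psi(\theta+2\pi l)^2e^{-(\theta+2\pi l)^2s},\qquad\tilde k(\theta,s)=\frac{k(\theta,s)}{\|k(\theta,\cdot)\|_{L^2(\R_+)}}\quad(\theta\notin2\pi\Z).
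\]
We define a constant $c_\psi\in(0,\infty)$, which depends only on the mollifier, and the total squared skewness $\Theta$:
\begin{align*}
c_\psi&=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\Big(\int_0^\infty\tilde k(\theta,s)\tilde k(\theta',s)\tilde k(\theta+\theta',s)\dd s\Big)^2\dd\theta\dd\theta',\\
\Theta&=\frac{c_\psi}6\int_0^1\frac{\gamma^2}{\sigma^6}(\Xb_T(z))\dd z.
\end{align*}
Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm1}
Under Assumptions \ref{ass1} and \ref{ass2}, if $(\e,N)\to(0,\infty)$ and $\e N^3\to\lambda\in[0,\infty)$, then
\[
\lim d^{\e,N}=\lim d_*^{\e,N}=2\Phi\Big(\frac12\sqrt{\lambda\Theta}\Big)-1.
\]
\end{theorem}

\begin{theorem}\label{thm2}
Under Assumptions \ref{ass1} and \ref{ass2}, if $\Theta>0$, $(\e,N)\to(0,\infty)$ and $\e N^3\to\infty$, then $d^{\e,N}$ and $d_*^{\e,N}$ tend to $1$.
\end{theorem}

In these regimes, no other choice of mean or covariance improves on the linear fluctuation equation in the limit. Passing to subsequences gives the announced criterion.

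\begin{corollary}
Let Assumptions \ref{ass1} and \ref{ass2} hold, with $\Theta>0$, and let $(\e,N)\to(0,\infty)$. Then $d_*^{\e,N}\to0$ if and only if $\e N^3\to0$, and $d_*^{\e,N}\to1$ if and only if $\e N^3\to\infty$.
\end{corollary}

When $\Theta=0$, Theorem \ref{thm1} shows that the approximation holds as long as $\e N^3$ is bounded. We do not locate the threshold in that case.

\section{Application to two-state channels}\label{sec_appli}

Suppose that a channel opens at rate $a_+(\zeta)>0$ and closes at rate $a_-(\zeta)>0$, both of class $C^2$. It passes the current $c_o(v-\zeta)$ when open, with $c_o,v>0$, and none when closed. Put $a=a_++a_-$ and $p=a_+/a$. The indicator of the open state has covariance $p(1-p)e^{-a|t|}$. Its third cumulant at times $t_1\leq t_2\leq t_3$ is $p(1-p)(1-2p)e^{-a(t_3-t_1)}$. Therefore
\[
\sigma^2=\frac{2p(1-p)}{a}c_o^2(v-\zeta)^2,\qquad\gamma=\frac{6p(1-p)(1-2p)}{a^2}c_o^3(v-\zeta)^3.
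\]
If $X_0\leq v$, the strong maximum principle gives $\Xb_T<v$, so that Assumption \ref{ass2} holds. We obtain
\[
\Theta=\frac{3c_\psi}4\int_0^1\frac{(a_+-a_-)^2}{a_+a_-(a_++a_-)}(\Xb_T(z))\dd z.
\]
This is positive unless the open probability equals $1/2$ along the whole axon. When $\e N^3\to\lambda<\infty$, the best test between the channel model and its Gaussian substitute, based on $U(T)$, has a sum of error probabilities tending to $2\Phi(-\sqrt{\lambda\Theta}/2)$.

\section{Proofs}\label{sec_proof}

Set $L=\log(1/\e)$ and $u=(U-\Ub)/\sqrt\e$. We write $\|\cdot\|$ for the Hilbert--Schmidt norm of a tensor, $\|\cdot\|_\op$ for the Euclidean operator norm, and $(\mathcal F_t)$ for the filtration of the channels. All estimates are meant for $\e$ small and $N$ large.

\subsection{Preliminary estimates}

Let $k_j(s)=\frac1{2\pi}\int_{-\pi}^\pi k(\theta,s)\cos(j\theta)\dd\theta$ and $\theta_l=l\pi/N$. The method of images gives
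\begin{equation}\label{images}
K_{ij}(t)=\sum_{l\in\Z}(k_{i-j+2Nl}-k_{i+j+2Nl})(N^2t)=\frac2N\sum_{l=1}^nk(\theta_l,N^2t)\sin(i\theta_l)\sin(j\theta_l).
\end{equation}
So the matrices $K(t)$ commute and have eigenvalues $k(\theta_l,N^2t)$. By Poisson summation, $\sum_l\hat\psi(\theta+2\pi l)=\psi(0)\neq0$. Hence $k>0$ and $k(\cdot,0)\geq c$. Moreover $k(\theta,\cdot)$ is log-convex, so $-\partial_sk/k$ is largest at $s=0$. For $|\theta|\leq\pi$ we thus have
\begin{equation}\label{kfacts}
0\leq-\partial_sk\leq Ck,\qquad k(\theta,s+s')\leq e^{-\theta^2s'}k(\theta,s),\qquad\|K(t)\|^2\leq Ct^{-1/2}.
\end{equation}
In particular $\tilde k$ is bounded, so $c_\psi$ is finite.

For $t_0\in[0,T]$, let $\PP^{t_0}$ be the law of the model in which, after time $t_0$, the rates are evaluated at $\Ub_i(t)$ instead of $U_i(t)$. Equation (\ref{model}) is unchanged. Under $\PP^{t_0}$ and given $\mathcal F_{t_0}$, the channels are independent. We put
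\[
q(t)=\e^{-1/2}\big(J(Y_t,U(t))-f(\Ub(t))\big),\qquad\xi_{i,t}=J(Y_t(i),\Ub_i(t))-f(\Ub_i(t)),
\]
so that $u(t)=\int_0^tK(t-s)q(s)\dd s$.

As in \cite{GT1,G} we use a Poisson equation, here for a single channel. Let $\chi(\cdot,\zeta)$ be the centred solution of
\[
\sum_{e'}a_{ee'}(\zeta)[\chi(e',\zeta)-\chi(e,\zeta)]=f(\zeta)-J(e,\zeta).
\]
It is $C^2$ in $\zeta$. The function $\Gamma(e,\zeta)=\sum_{e'}a_{ee'}(\zeta)[\chi(e',\zeta)-\chi(e,\zeta)]^2$ has stationary mean $\sigma^2(\zeta)$. Under $\PP$, Dynkin's formula for $\sqrt\e\chi(Y_t(i),U_i(t))$ gives
\begin{equation}\label{dynkin}
q\dd t=\e^{-1/2}(f(U)-f(\Ub))\dd t+\dd M+\dd A.
\end{equation}
The martingales $M_i$ have jumps of size $O(\sqrt\e)$, no common jumps, and brackets $\int\Gamma(Y(i),U_i)\dd t$. The last term is
\[
A_t=\sqrt\e\Big(\chi(Y_0,U(0))-\chi(Y_t,U(t))+\int_0^t\partial_\zeta\chi\,\dot U\dd s\Big),
\]
and $|A_t|\leq C\sqrt{\e N}$ by Proposition \ref{prop_bound}.

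\begin{proposition}\label{prop_mom}
Under $\PP$ and under $\PP^{t_0}$, we have $\sup_{t\leq T}\EE|u(t)|^2\leq C(1+\e NL^2)$. The relative entropy of $\PP$ with respect to $\PP^{t_0}$ is at most $C(T-t_0)(1+\e NL^2)$.
\end{proposition}
\begin{proof}
By (\ref{kfacts}), $\EE|\int_0^tK(t-s)\dd M_s|^2\leq C$. Next,
\begin{equation}\label{KA}
\EE\Big|\int_0^tK(t-s)\dd A_s\Big|^2\leq C\e NL^2.
\end{equation}
Indeed, on $[(t-\e)_+,t]$ we write $\dd A=\e^{-1/2}(J(Y,U)-f(U))\dd s-\dd M$ and bound the two terms directly. On the rest of $[0,t]$ we integrate by parts and use (\ref{Kop}). Gronwall's lemma gives the moment bound under $\PP$.

Under $\PP^{t_0}$ we use $\chi(Y,\Ub)$ after time $t_0$. The first term on the right of (\ref{dynkin}) becomes $-c_Yu\dd t$, and the argument is the same. Finally, the non-zero rates are Lipschitz and bounded below on compact sets. Girsanov's formula therefore bounds the entropy by $C\e^{-1}\EE\int_{t_0}^T|U-\Ub|^2\dd t$.
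\end{proof}

\begin{proposition}\label{prop_mix}
\begin{enumerate}
\item[a)] Under $\PP^{t_0}$, given $\mathcal F_{t_0}$, and for $t_1,\dots,t_r\geq t_0$,
\[
|\kappa_r(\xi_{i,t_1},\dots,\xi_{i,t_r})|\leq C_r\exp\big(-c_r\max_{j,l}|t_j-t_l|/\e\big).
\]
\item[b)] Suppose $\log N\leq CL$. Given $\mathcal F_{t'}$, the path of $Y(i)$ on $[t'+\e L^2,t'+3\e L^2]\cap[0,T]$ is within $C\e L^5$, in total variation, of the stationary chain with rates $\e^{-1}a_{ee'}(\zeta)$. Under $\PP$ we may take $\zeta=U_i(t')$. Under $\PP^{t_0}$ with $t'\geq t_0$ we may take $\zeta=\Ub_i(t)$, for any $t$ in this interval.
\end{enumerate}
\end{proposition}
\begin{proof}
The chains in a) satisfy a uniform Doeblin condition on intervals of length $\e$. It then suffices to split the times at their largest gap. For b), couple $Y(i)$ from time $t'$ with the chain whose rates are frozen at $\zeta$. By Proposition \ref{prop_bound}, their rates differ by at most $CL^3$ during a time $3\e L^2$. After a time $\e L^2$, the frozen chain is within $Ce^{-cL^2}$ of equilibrium.
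\end{proof}

We also need two standard facts on Gaussian vectors.

\begin{proposition}\label{prop_gauss}
Let $g$ be a standard Gaussian vector and $\bA$ a matrix with $\bA\bA^\top\geq\eta^2\Id$.
\begin{enumerate}
\item[a)] If $|F|\leq1$, then $\|\nabla_y^r\,\EE F(y+\bA g)\|\leq\sqrt{r!}\,\eta^{-r}$ for all $y$.
\item[b)] If $R$ is Lipschitz and $\|\nabla R\|_\op\leq\eta/2$, then
\[
\tv(\bA g+R(g),\bA g)^2\leq\eta^{-2}\,\EE\big(|R(g)|^2+\|\nabla R(g)\|^2\big).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Part a) is Bessel's inequality for the Hermite polynomials of degree $r$, applied to a Gaussian summand of covariance $\eta^2\Id$. For b), write $\bA g+R=\bA(g+\rho)$ with $\rho=\bA^\top(\bA\bA^\top)^{-1}R$. The map $\rho$ is $\frac12$-Lipschitz. By a change of variables and an integration by parts, the relative entropy of $g+\rho(g)$ with respect to $g$ is
\[
\EE\big[\tfrac12|\rho|^2+{\rm tr}\nabla\rho-\log\det(\Id+\nabla\rho)\big]\leq\EE\big[\tfrac12|\rho|^2+\|\nabla\rho\|^2\big].
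\]
Pinsker's inequality concludes.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

The proof has seven steps.\\
\textbf{Step 1:} Remove the dependence of the rates on $U$ during a short final interval, and normalize.\\
\textbf{Step 2:} Extract an exact Gaussian component from the jump times, and use it to absorb the nonlinearity.\\
\textbf{Step 3:} Estimate the first four cumulants of the noise produced in the final interval.\\
\textbf{Step 4:} Replace this noise by an infinitely divisible vector.\\
\textbf{Step 5:} Replace the earlier noise by a Gaussian vector.\\
\textbf{Step 6:} Find the likelihood ratio of the resulting law with respect to a Gaussian law.\\
\textbf{Step 7:} Compute the constant and conclude.

\medskip
Here $\e N^3$ is bounded. We set
\[
\delta=\e^{1/6},\qquad h=L^{-5},\qquad t_0=T-h,\qquad m=\lceil L^3\rceil,
\]
so that $N\leq C\delta^{-2}$. We write $a\preceq b$, or $a=O^*(b)$, if $|a|\leq L^Cb$. A quantity is \emph{negligible} if it is $O(\e^p)$ for every $p$. The variables below have moments bounded by powers of $1/\e$. Modifying them on events of negligible probability therefore changes their moments negligibly.

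\medskip
\noindent\textbf{Step 1: Normalization.} By Proposition \ref{prop_mom}, $\tv(\PP,\PP^{t_0})\leq C\sqrt h$. We work under $\PP^{t_0}$ from now on.

For $x=(i,t)\in\{1,\dots,n\}\times[t_0,T]$, write $\sigma_x=\sigma(\Ub_i(t))$, $\gamma_x=\gamma(\Ub_i(t))$ and $\int\dd x=\sum_i\int_{t_0}^T\dd t$. Assumption \ref{ass2} and Proposition \ref{prop_bound} give $\sigma_x\geq c$. Define
\[
\Sigma=\int_{t_0}^TK(T-t)\sigma^2(\Ub(t))K(T-t)\dd t,\qquad W(t)=\Sigma^{-1/2}K(T-t)\quad(0\leq t\leq T),
\]
and let $w_{i,t}$ be the columns of $W(t)$. The vector $S=\Sigma^{-1/2}u(T)$ splits as $S=\Pi+S^0+R$, where
\[
\Pi=\int_0^{t_0}Wq\dd t,\qquad S^0=\e^{-1/2}\int\xi_xw_x\dd x,\qquad R=-\int_{t_0}^TWc_Yu\dd t.
\]
By construction $\int\sigma_x^2w_x^{\otimes2}\dd x=\Id$. Hence $\int(w_x\cdot v)^2\dd x\leq C|v|^2$ for $v\in\R^n$. By duality, for any family of tensors $v_x$,
\begin{equation}\label{bessel}
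\Big\|\int w_x\otimes v_x\dd x\Big\|^2\leq C\int\|v_x\|^2\dd x.
\end{equation}
We also have
\begin{gather}
\|W(t)\|_\op^2\leq C(N^2+1/h),\qquad|\dot W(t)^\top v|\leq CN^2|W(t)^\top v|,\label{Wop}\\
\|W(t)\|+\|\dot W(t)\|\preceq1\quad\text{for }t\leq T-h/2.\label{Wpast}
\end{gather}
Indeed, $\Sigma\geq c\int_0^hK(s)^2\dd s\geq c\min(h,N^{-2})K(0)^2$ and $\|K^{-1}K'\|_\op\leq CN^2$ by (\ref{kfacts}). This gives (\ref{Wop}). For (\ref{Wpast}), use $\Sigma\geq chK(h/4)^2$. For $s\geq h/2$, the $l$-th eigenvalues of $K(s)$ and of $-hK'(s)$ are at most $Ce^{-cl^2h}$ times that of $K(h/4)$.

Cut $[t_0,T]$ into equal intervals of length between $4\e$ and $5\e$. A \emph{block} $b$ is the product of a channel $\{i\}$ and one of these intervals, whose midpoint we call $t_b$. By (\ref{Wop}) and the Cauchy--Schwarz inequality on each block,
\begin{equation}\label{disc}
\e\sum_b\big(\osc_{x\in b}w_x\cdot v\big)^2\leq C\delta^4|v|^2,\qquad\e\sum_b\sup_{x\in b}(w_x\cdot v)^2\leq C|v|^2.
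\end{equation}
Put $\omega_b=\sqrt\e\sup_b|w_x|$ and $\omega_b'=\sqrt\e\osc_bw_x+\e L\omega_b$. From (\ref{Wop}), and from (\ref{disc}) summed over an orthonormal basis,
\begin{equation}\label{omega}
\omega_b'\leq C\omega_b\preceq\delta,\qquad\sum_b\omega_b^2\leq CN\leq C\delta^{-2},\qquad\sum_b\omega_b'^2\preceq\delta^2.
\end{equation}
Let $\mathcal B_j(b)$ be the set of blocks of the same channel that are at most $jm$ blocks away from $b$. The sums $\bar\omega_b$ and $\bar\omega_b'$ of $\omega$ and $\omega'$ over $\mathcal B_{10}(b)$ satisfy (\ref{omega}) up to powers of $L$.

\medskip
\noindent\textbf{Step 2: A Gaussian component.} We use the splitting method of Nummelin \cite{Nu}, which was applied to central limit theorems in total variation in \cite{BC}.

After time $t_0$, construct channel $i$ from independent Poisson processes of arrows $e\to e'$, with intensities $\e^{-1}a_{ee'}(\Ub_i(t))$. The channel follows each arrow that starts from its current state. By Assumption \ref{ass2} and irreducibility, there is an allowed transition $e_i\to e_i'$ such that $\jmath_i=J(e_i,\cdot)-J(e_i',\cdot)$ satisfies $|\jmath_i(\Ub_i(t))|\geq c$ on $[t_0,T]$. Take a spanning tree of allowed transitions directed towards $e_i$, and list its edges by decreasing distance to $e_i$. This word of arrows sends every state to $e_i$.

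In a block $b$ of channel $i$, consider the following event. The arrows of the first $\e$ units of time spell this word, and there is exactly one other arrow, of type $e_i\to e_i'$, at a time $\tau_b\in[t_b-\e,t_b+\e]$. This event has probability at least $c$. Given the event, $\tau_b$ is independent of the other arrows and has a density at least $c/\e$ on this interval. We can therefore mark the blocks as \emph{special}, independently and with probability $c/L$, in such a way that in a special block the event occurs and
\[
\tau_b=t_b+\e g_b/L.
\]
Here the $g_b$ are independent standard Gaussian variables conditioned on $|g_b|\leq L$. They are independent of the $\sigma$-field $\mathcal G$ generated by $\mathcal F_{t_0}$, the marks and all other arrows. At a negligible cost, we take the $g_b$ unconditioned and use their projections $g_b^\circ$ on $[-L,L]$ in the formula for $\tau_b$. We call the mark, the other arrows and $g_b$ the \emph{input} of $b$. A channel always leaves a special block in state $e_i'$, so $g_b$ affects its path only inside $b$.

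Write $S^0=\sum_bS_b^0$ according to the blocks. For a special block and $|g_b|\leq L$,
\[
S^0_b(g_b)=S_b^0(0)+g_b\alpha_b+\rho_b(g_b),\qquad\alpha_b=\frac{\sqrt\e}L\jmath_i(\Ub_i(t_b))w_{i,t_b}.
\]
The function $\rho_b$ is deterministic, with $\rho_b(0)=0$ and $\rho_b'=\frac{\sqrt\e}L\jmath_i(\Ub_i(\tau_b))w_{i,\tau_b}-\alpha_b$. Thus $|\rho_b|+|\rho_b'|\leq C\omega_b'$. Define
\[
\hat S_b=S_b^0(0)+g_b\alpha_b+\EE\rho_b(g_b^\circ)\ \text{ if $b$ is special},\qquad\hat S_b=S^0_b\ \text{ otherwise},\qquad\hat S=\sum_b\hat S_b.
\]
Given $\mathcal G$, the vector $\hat S$ is Gaussian with covariance $\bA\bA^\top$, where the columns of $\bA$ are the $\alpha_b$ of the special blocks.

By (\ref{disc}), $\EE\bA\bA^\top\geq cL^{-3}\Id$, and $|\alpha_b|^2\preceq\delta^2$. Recall the matrix Chernoff inequality \cite{Tr}: if independent non-negative $n\times n$ matrices have operator norms at most $\varrho$ and an expected sum at least $\mu\Id$, then their sum is at least $\frac\mu2\Id$ outside an event of probability at most $ne^{-\mu/(8\varrho)}$. Consequently,
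\begin{equation}\label{ell}
\bA\bA^\top\geq L^{-4}\Id\quad\text{outside an event of negligible probability.}
\end{equation}
This remains true if any fixed set of $O(m)$ blocks is discarded.

\begin{proposition}\label{prop_lin}
We have $\tv(S,\Pi+\hat S)\to0$.
\end{proposition}
\begin{proof}
Given $\mathcal G$, view $R$ as a function of $g^\circ$. Unless some $|g_b|>L$, we have $S=\Pi+\hat S+\tilde R(g)$, where
\[
\tilde R(g)=R(g^\circ)+\sum_{b\text{ special}}\big(\rho_b(g_b^\circ)-\EE\rho_b(g_b^\circ)\big).
\]
By (\ref{bessel}), Proposition \ref{prop_mom} and (\ref{omega}), $\EE|\tilde R|^2\leq Ch$. The column $\partial_{g_b}\tilde R$ vanishes if $|g_b|>L$. Otherwise it equals
\begin{equation}\label{three}
\rho_b'-\frac\e L(c_{e_i}-c_{e_i'})u_i(\tau_b)w_{i,\tau_b}-\int_{t_0}^TWc_Y\,\partial_{g_b}u\dd t.
\end{equation}
We bound the three matrices formed by these terms.

The first has Hilbert--Schmidt norm $O^*(\delta)$, by (\ref{omega}).

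For the second, Propositions \ref{prop_bound} and \ref{prop_mom} give $\EE\sup_b|U_i-\Ub_i|^2\leq C\e$ on each block. Its expected squared Hilbert--Schmidt norm is therefore at most $C\e N$. The event $|U(t_0)-\Ub(t_0)|\leq h$ belongs to $\mathcal G$ and has probability at least $1-C\e/h^2$. On this event, $|U-\Ub|_\infty\leq ChL$ on $[t_0,T]$ for every $g$. The operator norm is then at most $ChL$, by (\ref{disc}).

For the third, $\partial_{g_b}u$ vanishes before $\tau_b$, and afterwards solves
\[
\partial_{g_b}u(t)=\frac{\sqrt\e}L\jmath_i(U_i(\tau_b))K_{\cdot i}(t-\tau_b)-\int_{\tau_b}^tK(t-s)c_{Y_s}\partial_{g_b}u(s)\dd s.
\]
Young's inequality gives $\int|\partial_{g_b}u|^2\dd t\leq C\e\int_0^h|K_{\cdot i}(s)|^2\dd s$. By (\ref{bessel}) and (\ref{kfacts}), the squared Hilbert--Schmidt norm of the third matrix is at most $Ch\int_0^h\|K(s)\|^2\dd s\leq Ch^{3/2}$, for every $g$.

Thus $\EE\|\nabla\tilde R\|^2\leq Ch$. Moreover $\sup_g\|\nabla\tilde R\|_\op\leq Ch^{3/4}\leq L^{-2}/2$ on an event of $\mathcal G$ whose probability tends to one. Apply Proposition \ref{prop_gauss} b) given $\mathcal G$, with $\eta=L^{-2}$. The distance is at most $CL^2\sqrt h+o(1)$, which tends to zero.
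\end{proof}

Outside an event of negligible probability, any $m$ consecutive blocks of a channel contain a special one. We may therefore compute the state at the entrance of $b$ by following the arrows from a fixed state $m$ blocks earlier (from $Y_{t_0}(i)$ for the first $m$ blocks). After this modification, and given $\mathcal F_{t_0}$, the vector $\hat S_b$ depends only on the inputs of $\mathcal B_1(b)$. Its $L^p$ norm is at most $C_p\omega_b$.

\medskip
\noindent\textbf{Step 3: Cumulants.} In Steps 3 and 4 we condition on $\mathcal F_{t_0}$, and all bounds are uniform in the conditioning. Define
\[
\TT=\sqrt\e\int\gamma_xw_x^{\otimes3}\dd x,\qquad\|\TT\|_*=\sup_{|v|=1}\|\TT[v,\cdot,\cdot]\|.
\]
From (\ref{bessel}) and (\ref{Wop}),
\begin{equation}\label{Tb}
\|\TT\|^2\leq C\e N(N^2+1/h)\leq C,\qquad\|\TT\|_*\preceq\delta.
\end{equation}

\begin{proposition}\label{prop_cum}
We have $|\EE\hat S|+\|\kappa_2(\hat S)-\Id\|+\|\kappa_3(\hat S)-\TT\|+\|\kappa_4(\hat S)\|\preceq\delta$.
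\end{proposition}
\begin{proof}
We first prove this for $S^0$. Call $x=(i,t)$ interior if $t$ is at distance at least $2\e L^2$ from $t_0$ and $T$. For $t\geq t_0+2\e L^2$, Proposition \ref{prop_mix} b) gives $|\EE\xi_x|\preceq\e$. Using (\ref{bessel}) for these times and (\ref{Wpast}) for the others, we get $|\EE S^0|\preceq\sqrt{\e N}\leq C\delta^2$.

The channels being independent, $\kappa_r(S^0)=\int w_x\otimes v_x^r\dd x$ for $r\geq2$, where
\[
v_x^r=\e^{-r/2}\int_{[t_0,T]^{r-1}}\kappa_r(\xi_{i,t},\xi_{i,t_2},\dots,\xi_{i,t_r})\,w_{i,t_2}\otimes\dots\otimes w_{i,t_r}\dd t_2\cdots\dd t_r.
\]
By Proposition \ref{prop_mix} a), we may restrict the integral to $|t_j-t|\leq\e L^2$ at a negligible cost. Then $\sqrt\e\|v_x^r\|\leq C\bar\omega_b^{r-1}$ for $x\in b$. By (\ref{bessel}), $\|\kappa_4(S^0)\|^2\preceq\delta^4N\leq C\delta^2$. For interior $x\in b$, Proposition \ref{prop_mix} b) and the definitions of $\sigma$ and $\gamma$ give
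\[
|v_x^2-\sigma_x^2w_x|+\|v_x^3-\sqrt\e\gamma_xw_x^{\otimes2}\|\preceq\e^{-1/2}\bar\omega_b'.
\]
By (\ref{bessel}), interior points contribute $O^*(\delta)$ to $\kappa_2(S^0)-\Id$ and to $\kappa_3(S^0)-\TT$. At the other points, each of the two errors $e_x$ in the last display has norm $O^*(N)$, so that
\[
\Big\|\sum_iw_{i,t}\otimes e_{i,t}\Big\|\leq\|W(t)\|_\op\Big(\sum_i\|e_{i,t}\|^2\Big)^{1/2}\preceq N^{5/2}.
\]
These points contribute $O^*(\e N^{5/2})=O^*(\delta)$.

Up to a negligible modification, $S^0-\hat S$ is a sum of independent centred vectors bounded by $C\omega_b'$. Hence $\EE|S^0-\hat S|^2\preceq\delta^2$. This settles the mean, and also the covariance because
\[
\|{\rm Cov}(S^0,S^0-\hat S)\|^2\leq\|\kappa_2(S^0)\|_\op\,\EE|S^0-\hat S|^2.
\]
For $r=3,4$, multilinearity and local dependence bound the change of $\kappa_r$ by $C\sum_b\omega_b'\bar\omega_b^{r-1}\preceq\delta$.
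\end{proof}

\noindent\textbf{Step 4: Comparison with an infinitely divisible vector.} We match three cumulants with a law that has a large Gaussian component, an idea used in random matrix theory \cite{EYY}. Let $\Lambda$ be the image of the measure $(C_0^3\e)^{-1}\dd x$ under $x\mapsto C_0\sqrt\e\,\gamma_x^{1/3}w_x$, and let $\Lambda_r=\int y^{\otimes r}\Lambda({\rm d}y)$. If the constant $C_0$ is large, (\ref{bessel}) and (\ref{omega}) give
\begin{equation}\label{levy}
\Lambda_2\leq\tfrac13\Id,\qquad\Lambda_3=\TT,\qquad\|\Lambda_4\|+\int|y|^5\Lambda({\rm d}y)\preceq\delta.
\end{equation}
For $\beta\geq0$ and $V\geq\beta\Lambda_2$, let $Z(V,\beta)$ be the sum of a centred Gaussian vector with covariance $V-\beta\Lambda_2$ and an independent centred compound Poisson vector with L\'evy measure $\beta\Lambda$. Then $\partial_\beta\EE F(Z(V,\beta))=\EE\mathcal LF(Z(V,\beta))$, where
\begin{align}
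\mathcal LF&=\int\big(F(\cdot+y)-F-\nabla F[y]-\tfrac12\nabla^2F[y,y]\big)\Lambda({\rm d}y)\nonumber\\
&=\tfrac16\langle\TT,\nabla^3F\rangle+\tfrac1{24}\langle\Lambda_4,\nabla^4F\rangle+\int\!\!\int_0^1\frac{(1-t)^4}{24}\langle y^{\otimes5},\nabla^5F(\cdot+ty)\rangle\dd t\,\Lambda({\rm d}y).\label{gen}
\end{align}

\begin{proposition}\label{prop_id}
We have $\tv(\hat S,Z(\Id,1))\preceq\delta$.
\end{proposition}
\begin{proof}
Let $|F|\leq1$. By (\ref{ell}) and Proposition \ref{prop_gauss} a), convolving $F$ with $\mathcal N(0,\e^2\Id)$ changes its mean under either law by $O^*(\e\sqrt N)$. We may thus assume $\|\nabla^rF\|\leq C_r\e^{-r}$.

For $s\in[0,1]$, let $Z_s=Z((1-s^2)\Id,1-s^3)$ be independent of $\hat S$. Its Gaussian part has covariance at least $\frac12(1-s^2)\Id$. If $\mathcal B$ is a set of $O(m)$ blocks and $y$ is a function of their inputs, then
\begin{equation}\label{smooth}
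\big\|\EE[\nabla^rF(s\hat S+Z_s+y)\mid\text{inputs of }\mathcal B]\big\|\preceq1,\qquad r\leq5.
\end{equation}
This follows from Proposition \ref{prop_gauss} a). For $s\leq1/2$ we use the Gaussian part of $Z_s$. For $s\geq1/2$ we use the $g_b$ with $b\notin\mathcal B$ together with (\ref{ell}), and the bound $C_r\e^{-r}$ on the exceptional event.

Let $\Psi(y)=\EE\nabla F(sy+Z_s)$. We claim the following cumulant expansion, of the kind studied in \cite{Ba,RiRo}:
\begin{equation}\label{expansion}
\EE[\hat S\cdot\Psi(\hat S)]=\sum_{r=0}^3\frac1{r!}\langle\kappa_{r+1}(\hat S),\EE\nabla^r\Psi(\hat S)\rangle+O^*(\delta).
\end{equation}
Fix $b$. Let $Q$ be a tensor of order $r+1\leq4$ depending on the inputs of $\mathcal B_j(b)$, and let $y$ be the sum of the $\hat S_{b'}$ over $\mathcal B_{j+1}(b)$. Then $y$ depends on the inputs of $\mathcal B_{j+2}(b)$, and $\hat S-y$ is independent of $Q$. So $\EE\langle Q-\EE Q,\nabla^r\Psi(\hat S-y)\rangle=0$. A Taylor expansion about $\hat S$ gives
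\begin{align*}
\EE\langle Q,\nabla^r\Psi(\hat S)\rangle={}&\langle\EE Q,\EE\nabla^r\Psi(\hat S)\rangle-\sum_{l=1}^{3-r}\frac1{l!}\EE\langle(Q-\EE Q)\otimes(-y)^{\otimes l},\nabla^{r+l}\Psi(\hat S)\rangle\\
&-\int_0^1\frac{(1-t)^{3-r}}{(3-r)!}\EE\langle(Q-\EE Q)\otimes(-y)^{\otimes(4-r)},\nabla^4\Psi(\hat S-ty)\rangle\dd t.
\end{align*}
Start from $Q=\hat S_b$, $r=0$, $j=1$, and apply this identity again to each term of the sum. The procedure stops after four rounds and involves only $\mathcal B_9(b)$. By (\ref{smooth}), the integral remainders are $O^*(\bar\omega_b^5)$, and $\sum_b\bar\omega_b^5\preceq\delta$.

This proves (\ref{expansion}) with some deterministic tensors, independent of $\Psi$, in place of $\kappa_{r+1}/r!$. To identify them, let $\Psi$ be any polynomial map of degree at most three. The remainders then vanish, and (\ref{expansion}) holds without error by the relation between moments and cumulants. For such maps the tensors $\EE\nabla^r\Psi(\hat S)$, $r\leq3$, are arbitrary apart from their symmetry in the differentiation indices. The two expansions therefore agree, which proves the claim.

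Finally, put $F_r=\EE\nabla^rF(s\hat S+Z_s)$. By (\ref{expansion}), (\ref{gen}) and (\ref{smooth}),
\begin{align*}
\frac{\rm d}{{\rm d}s}\EE F(s\hat S+Z_s)={}&\EE[\hat S\cdot\Psi(\hat S)]-s\langle\Id,F_2\rangle-3s^2\,\EE\mathcal LF(s\hat S+Z_s)\\
={}&\langle\EE\hat S,F_1\rangle+s\langle\kappa_2-\Id,F_2\rangle+\tfrac{s^2}2\langle\kappa_3-\TT,F_3\rangle\\
&+\langle\tfrac{s^3}6\kappa_4-\tfrac{s^2}8\Lambda_4,F_4\rangle+O^*(\delta).
\end{align*}
This is $O^*(\delta)$ by Proposition \ref{prop_cum}. It remains to integrate over $s$.
\end{proof}

\noindent\textbf{Step 5: The noise before $t_0$.} Let $\Pi^G=\int_0^{t_0}W[f'(\Ub)u^G\dd t+\sigma(\Ub)\dd B]$ and $V=\Id+{\rm Cov}(\Pi^G)$.

\begin{proposition}\label{prop_past}
We have $\|V-\Id\|\preceq1$, and
\[
\tv(S,Z(V,1))\to0,\qquad\tv\big(\Sigma^{-1/2}u^G(T),\mathcal N(0,V)\big)\to0.
\]
\end{proposition}
\begin{proof}
Let $\tilde W$, with columns $\tilde w_i$, solve
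\[
\tilde W(s)=W(s)+\int_s^{t_0}\tilde W(t)f'(\Ub(t))K(t-s)\dd t,\qquad s\leq t_0.
\]
By (\ref{Wpast}) and Gronwall's lemma, $\|\tilde W\|\preceq1$. Fubini's theorem gives $\Pi^G=\int_0^{t_0}\tilde W\sigma(\Ub)\dd B$, whence the bound on $V$. Next, $\EE|u^G|^2\leq C$ by (\ref{kfacts}), and $\sigma_x\geq c$. By Girsanov's theorem, removing the drift $f'(\Ub)u^G$ on $[t_0,T]$ costs $C\sqrt h$ in total variation. This proves the last assertion.

By Propositions \ref{prop_lin} and \ref{prop_id}, $\tv(S,\Pi+Z)\to0$, where $Z=Z(\Id,1)$ is independent of everything else. Since $\Pi^G+Z$ has the law of $Z(V,1)$, it remains to compare $\EE\bar F(\Pi)$ with $\EE\bar F(\Pi^G)$, where $\bar F=\EE F(\cdot+Z)$ and $|F|\leq1$. The first three derivatives of $\bar F$ are bounded by a constant.

Let $\tilde u$ solve the equation of $u^G$ with $\dd M$ in place of $\sigma(\Ub)\dd B$. The first term on the right of (\ref{dynkin}) is $f'(\Ub)u\dd t+O(\sqrt\e|u|^2)\dd t$. By (\ref{KA}) and Gronwall's lemma, $\EE|u-\tilde u|\preceq\sqrt{\e N}$ on $[0,t_0]$. Integrating $\int W\dd A$ by parts with (\ref{Wpast}), we obtain
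\[
\EE|\Pi-\tilde\Pi_{t_0}|\preceq\sqrt{\e N},\qquad\text{where }\tilde\Pi_t=\int_0^t\tilde W\dd M.
\]
Set $\bar F_t=\EE\bar F(\cdot+\int_t^{t_0}\tilde W\sigma(\Ub)\dd B)$. By It\^o's formula, $\EE\bar F(\tilde\Pi_{t_0})-\EE\bar F(\Pi^G)$ equals
\[
\frac12\sum_i\int_0^{t_0}\EE\Big[\big(\Gamma(Y_t(i),U_i(t))-\sigma^2(\Ub_i(t))\big)\nabla^2\bar F_t(\tilde\Pi_t)[\tilde w_i,\tilde w_i]\Big]\dd t+O^*(\sqrt\e).
\]
Discard the times $t\leq\e L^2$, and replace $\tilde\Pi_t$ by $\tilde\Pi_{t'}$ with $t'=t-\e L^2$. This costs $O^*(\sqrt\e)$. By Proposition \ref{prop_mix} b), the mean of $\Gamma(Y_t(i),U_i(t))$ given $\mathcal F_{t'}$ is $\sigma^2(U_i(t'))+O^*(\e)$. Since $\EE|U_i(t')-\Ub_i(t)|\preceq\sqrt\e$, the whole expression is $O^*(\sqrt\e)$.
\end{proof}

\noindent\textbf{Step 6: The likelihood ratio.}

\begin{proposition}\label{prop_lan}
Suppose that $\|\TT\|^2/6\to\varsigma^2$, with $\varsigma\geq0$. Then $\tv(Z(V,1),\mathcal N(0,V))$ and the distance from $Z(V,1)$ to the set of Gaussian laws both tend to $2\Phi(\varsigma/2)-1$.
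\end{proposition}
\begin{proof}
Apply the contraction $V^{-1/2}$. It preserves the bounds in (\ref{Tb}) and (\ref{levy}), and it moves $\TT$ by at most $3\|V^{-1/2}-\Id\|\,\|\TT\|_*\preceq\delta$. We may thus assume $V=\Id$. Write $Z=Z(\Id,1)$, and let $G$ be a standard Gaussian vector.

Let $H_p$ be the polynomial in the Hermite chaos of order $3p$ defined by
\[
\EE[F(G)H_p(G)]=\langle(\TT/6)^{\otimes p},\EE\nabla^{3p}F(G)\rangle.
\]
In particular $\EE H_1(G)^2=\|\TT\|^2/6$. The product formula for Wiener chaos \cite[Chapter 2]{NP} gives, for fixed $p$,
\[
H_1H_p=H_{p+1}+p\varsigma^2H_{p-1}+o(1)\quad\text{in }L^2.
\]
Indeed, in every other term of the formula the tensor of $H_1$ shares exactly one or two indices with some factor of $\TT^{\otimes p}$. Such a contraction has norm at most $\|\TT\|\,\|\TT\|_*\to0$.

Define the polynomials $P_p$ by $\sum_pP_p(y)t^p/p!=e^{ty-t^2\varsigma^2/2}$. They satisfy the same recursion without error. By induction and hypercontractivity, $H_p-P_p(H_1)\to0$ in $L^2$. As $\EE H_p(G)=0$ for $p\geq1$, the moments of $H_1(G)$ converge to those of $\mathcal N(0,\varsigma^2)$, and $\EE H_p(G)^2\to p!\,\varsigma^{2p}$.

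For $|F|\leq1$, let $\varphi(\beta)=\EE F(Z(\Id,\beta))$, $\beta\in[0,1]$. The Gaussian part of $Z(\Id,\beta)$ has covariance at least $\frac23\Id$. By (\ref{gen}), (\ref{levy}) and Proposition \ref{prop_gauss} a), uniformly in $F$ and $\beta$,
\[
\varphi^{(p)}(\beta)=\EE\mathcal L^pF(Z(\Id,\beta))=\langle(\TT/6)^{\otimes p},\EE\nabla^{3p}F(Z(\Id,\beta))\rangle+o(1).
\]
The symmetrization of $(\TT/6)^{\otimes p}$ has squared norm $\EE H_p(G)^2/(3p)!$. Hence $|\varphi^{(p)}|\leq(2\varsigma)^p\sqrt{p!}+o(1)$. Taylor's formula now gives, for every $p$,
\[
\limsup\ \sup_{|F|\leq1}\Big|\EE F(Z)-\EE\Big[F(G)\sum_{l<p}\frac{P_l(H_1(G))}{l!}\Big]\Big|\leq\frac{(2\varsigma)^p}{\sqrt{p!}}.
\]
The series $\sum P_l(y)/l!$ converges to $e^{y-\varsigma^2/2}$ in $L^2(\mathcal N(0,\varsigma^2))$. Letting $p\to\infty$, we get
\[
\tv(Z,G)\to\frac12\int|e^{y-\varsigma^2/2}-1|\,\mathcal N(0,\varsigma^2)({\rm d}y)=2\Phi(\varsigma/2)-1.
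\]
This ends the proof if $\varsigma=0$. If $\varsigma>0$, the same estimate shows that $\PP(H_1(Z)>\varsigma^2/2)\to\Phi(\varsigma/2)$. It also shows that sets of vanishing probability for $G$ have vanishing probability for $Z$.

Consider any sequence of Gaussian vectors $G'=\mu+V_1^{1/2}G$. Along a subsequence, $|\mu|+\|V_1-\Id\|$ either tends to infinity or stays bounded. In the first case, the Hellinger affinity of $G$ and $G'$, namely
\[
\det\big(2V_1^{1/2}(\Id+V_1)^{-1}\big)^{1/2}\exp\big(-\tfrac14\mu\cdot(\Id+V_1)^{-1}\mu\big),
\]
tends to zero. Then $\tv(G,G')\to1$, and so $\tv(Z,G')\to1$.

In the second case, use $6H_1(y)=\TT[y,y,y]-3\TT[\Id,y]$. The chaos components of $6H_1(G')$ of orders $3,2,1,0$ are obtained by applying $V_1^{1/2}$ to the free indices of
\[
\TT,\qquad3\TT[\mu],\qquad3\TT[\mu,\mu]+3\TT[V_1-\Id],\qquad\TT[\mu,\mu,\mu]+3\TT[\mu,V_1-\Id].
\]
Thus $H_1(G')-H_1(G)$ is $O(\|\TT\|_*)$ in $L^2$, and $\PP(H_1(G')>\varsigma^2/2)\to1-\Phi(\varsigma/2)$. In both cases $\liminf\tv(Z,G')\geq2\Phi(\varsigma/2)-1$.
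\end{proof}

\noindent\textbf{Step 7: Conclusion.} By Propositions \ref{prop_past} and \ref{prop_lan}, it remains to show that $\|\TT\|^2/6\to\lambda\Theta$. For $\lambda=0$ this follows from (\ref{Tb}). Let $\lambda>0$, so that $N^2h\to\infty$.

Use the time variable $s=N^2(T-t)$, and work in $L^2(\{1,\dots,n\}\times[0,N^2h])$. The kernel $\mathcal P(x,x')=N^{-2}\sigma_x\sigma_{x'}\,w_x\cdot w_{x'}$ is that of an orthogonal projection of rank $n$. It is bounded by (\ref{Wop}), and
\begin{equation}\label{Tnorm}
\|\TT\|^2=\e N^3\cdot\frac1N\iint\frac{\gamma_x\gamma_{x'}}{\sigma_x^3\sigma_{x'}^3}\mathcal P(x,x')^3\dd x\dd x'.
\end{equation}
Let $\mathcal P_0$ be the projection obtained when $\sigma$ is replaced by $1$, including in $\Sigma$. By (\ref{images}),
\[
\mathcal P_0((i,s),(i',s'))=\frac1N\sum_{l=1}^n\frac{k(\theta_l,s)k(\theta_l,s')}{\int_0^{N^2h}k(\theta_l,t)^2\dd t}\big[\cos((i-i')\theta_l)-\cos((i+i')\theta_l)\big].
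\]
View both kernels as functions of $(z,j,s,s')\in(0,1)\times\Z\times\R_+^2$ by setting $i=\lfloor Nz\rfloor$, $i'=i+j$ and extending by zero. The fraction above is uniformly bounded, and it converges locally uniformly in $\theta\in(0,\pi]$. For fixed $z$ and $j$, the partial sums of $\cos((i+i')\theta_l)$ are bounded. Hence $\mathcal P_0$ converges pointwise to
\[
p_j(s,s')=\frac1{2\pi}\int_{-\pi}^\pi\tilde k(\theta,s)\tilde k(\theta,s')\cos(j\theta)\dd\theta.
\]
In the new variables the squared $L^2$ norm of $\mathcal P_0$ is $n/N$, and that of $p$ is $1$ by Parseval's identity. So the convergence also holds in $L^2$.

By Proposition \ref{prop_bound}, $\sigma_x$ and $\sigma_{x'}$ both converge pointwise to $\sigma(\Xb_T(z))$. Therefore $\|\mathcal P_0-\sigma\mathcal P_0\sigma^{-1}\|^2=o(N)$. The range of $\mathcal P$ is $\sigma$ times that of $\mathcal P_0$, so
\[
\|\mathcal P-\mathcal P_0\|^2=2\|(\Id-\mathcal P)\mathcal P_0\|^2\leq2\|\mathcal P_0-\sigma\mathcal P_0\sigma^{-1}\|^2=o(N).
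\]
Thus $\mathcal P\to p$ in $L^2$, and $\mathcal P^3\to p^3$ in $L^1$ because the kernels are bounded. Finally $\sum_j\iint p_j^3\dd s\dd s'=c_\psi$, by the convolution formula for Fourier series. So (\ref{Tnorm}) tends to $6\lambda\Theta$, and Theorem \ref{thm1} is proved.\qed

\subsection{Proof of Theorem \ref{thm2}}

\noindent\textbf{Step 1: A test against all Gaussian laws.} For a random vector $D$, an integer $r\geq3$ and signs $\epsilon_i$, take independent copies $D^{(1)},\dots,D^{(r)}$ and set
\[
\mathcal Q(D)=\sum_i\epsilon_i\Big(\sum_{l=1}^r\varpi^lD_i^{(l)}\Big)^r,\qquad\varpi=e^{2\pi\sqrt{-1}/r}.
\]
The inner sum has vanishing cumulants of orders less than $r$. This gives Good's formula \cite{Go}:
\[
\EE\mathcal Q(D)=r\sum_i\epsilon_i\kappa_r(D_i).
\]
If $D$ is Gaussian, then $\sum_l\varpi^lD^{(l)}$ is a circularly symmetric complex Gaussian vector, since $\sum\varpi^l=\sum\varpi^{2l}=0$. The law of $\mathcal Q(D)$ is then invariant under rotations. In particular $\PP(|\mathcal Q(D)/\mu-1|\leq\eta)\leq\eta$ for all $\mu\neq0$ and $\eta\in(0,1)$.

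It therefore suffices to find an affine function $D$ of $U(T)$, a fixed $r$, signs, and numbers $\mu_N\neq0$ such that
\begin{equation}\label{goal}
\mathcal Q(D)/\mu_N\to1\quad\text{in probability under }\PP^{\otimes r}.
\end{equation}
Indeed, $r$ copies of $U(T)$ are then at distance $1-o(1)$ from $r$ copies of $G$, uniformly over Gaussian vectors $G$. That distance is at most $1-(1-\tv(U(T),G))^r$, so $d_*^{\e,N}\to1$.

\medskip
\noindent\textbf{Step 2: Fourth differences.} Passing to subsequences, we may assume either that $\e N^2\to0$, in which case we put $\ell=\e N^2$, or that $\e N^2\geq c$, in which case we put $\ell=1$. Since $\Theta>0$, there is a closed interval in $(0,1)$, of positive length, on which $\gamma(\Xb_T)$ has no zero. From now on $i$ ranges over the channels of this interval.

Let $\partial^4$ be the centred fourth difference, whose symbol is $(2-2\cos\theta)^2$, and let
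\[
D=\ell^{-1/2}N^2\,\partial^4(U(T)-\Ub(T)),\qquad d_j(s)=(\partial^4k)_j(s).
\]
Two integrations by parts in $d_j(s)=\frac1{2\pi}\int_\R(2-2\cos\theta)^2\hat\psi(\theta)^2e^{-\theta^2s}\cos(j\theta)\dd\theta$ give $|d_j(s)|\leq C(1+s)^{-3/2}(1+|j|)^{-2}$. By (\ref{images}), the kernel $d_{ij}(s)=(\partial^4K)_{ij}(s/N^2)$ satisfies
\begin{equation}\label{dij}
|d_{ij}(s)-d_{i-j}(s)|\leq\frac{CN^{-2}}{(1+s)^{3/2}},\qquad|d_{ij}(s)|\leq\frac{C(1+|i-j|)^{-2}}{(1+s)^{3/2}}.
\end{equation}
The Fourier series of $(d_j(s))_j$ is positive almost everywhere. Hence $d_0>0$ and $\sum_j\int_0^\infty d_j^3\dd s>0$.

By (\ref{volterra}), $D=D^0+D^1$, where
\[
D_i^0=\sum_jD_{ij},\qquad D_{ij}=\ell^{-1/2}\int_0^{N^2T}d_{ij}(s)\,\xi_{j,T-s/N^2}\dd s,
\]
and $D^1$ is given by the same formula with $-c_Y(U-\Ub)$ in place of $\xi$. By (\ref{dij}) and Proposition \ref{prop_mom}, under both $\PP$ and $\PP^0$,
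\begin{equation}\label{D1}
\EE|D^1|^2\leq C\ell^{-1}\e(1+\e NL^2).
\end{equation}
The variable $D_{ij}$ depends only on channel $j$, and the channels are independent under $\PP^0$. Cumulants below are taken under $\PP^0$, and $\mu_N$ is the corresponding mean of $\mathcal Q(D^0)$. To return to $\PP$ we use the entropy inequality. With Proposition \ref{prop_mom}, it gives for any event $\mathcal E$
\begin{equation}\label{entropy}
\PP^{\otimes r}(\mathcal E)\leq\frac{Cr(1+\e NL^2)}{-\log(\PP^0)^{\otimes r}(\mathcal E)}.
\end{equation}

\noindent\textbf{Step 3: The case $\e N^2\to0$.} Take $r=3$ and $\epsilon_i=1$, and work under $\PP^0$. By Proposition \ref{prop_mix} a) and (\ref{dij}),
\[
|\kappa_p(D_{ij})|\leq C_p\ell^{p/2-1}(1+|i-j|)^{-2p},\qquad p\geq2.
\]
In particular the $L^6$ norm of $D_{ij}-\EE D_{ij}$ is at most $C(1+|i-j|)^{-2}$. The means cancel in $\mathcal Q$, so resampling one channel changes $\mathcal Q(D^0)$ by $O(1)$ in $L^2$. The Efron--Stein inequality gives $\EE|\mathcal Q(D^0)-\mu_N|^2\leq CN$.

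When $z_i\to z$, Proposition \ref{prop_mix} b), (\ref{dij}) and dominated convergence give
\[
\ell^{-1/2}\kappa_3(D_i^0)=\ell^{-1/2}\sum_j\kappa_3(D_{ij})\to\gamma(\Xb_T(z))\sum_j\int_0^\infty d_j^3\dd s.
\]
This limit is non-zero and has a constant sign on our interval. Hence $|\mu_N|\geq cN\sqrt\ell=c\sqrt N\sqrt{\e N^3}$, and $\mathcal Q(D^0)/\mu_N\to1$ in probability.

Here $\e NL^2\to0$, so (\ref{D1}) gives $\EE|D^1|^2\leq CN^{-2}$. By the Cauchy--Schwarz inequality, $\mathcal Q(D)-\mathcal Q(D^0)\to0$ in probability. The numerator in (\ref{entropy}) is bounded, and (\ref{goal}) follows.

\medskip
\noindent\textbf{Step 4: The case $\e N^2\geq c$.} Now $|D_{ij}|\leq C(1+|i-j|)^{-2}$, and $D_i$ and $D_i^0$ are bounded. Fix a large $s_0$. Under $\PP^0$, channel $i$ stays in any given state throughout $[T-s_0N^{-2},T]$ with probability bounded below. By Assumption \ref{ass2}, two suitable states then give values of $D_{ii}$ that differ by at least $c\int_0^{s_0}d_0\dd s-Cs_0^{-1/2}-o(1)$. This is positive for $s_0$ large. Hence $\kappa_2(D^0_i)\geq\kappa_2(D_{ii})\geq c$.

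The laws on $[-C,C]$ with variance at least $c$ form a compact set that contains no Gaussian law. So there is $r_0$ such that $\max_{3\leq r\leq r_0}|\kappa_r|$ is bounded below on this set. Along a subsequence, one fixed $r$ satisfies $\sum_i|\kappa_r(D_i^0)|\geq cN$. Let $\epsilon_i$ be the sign of $\kappa_r(D_i^0)$, so that $\mu_N\geq cN$.

Changing one channel changes $\mathcal Q(D^0)$ by at most $C$. By the bounded differences inequality, the event $|\mathcal Q(D^0)-\mu_N|\geq\eta N$ has probability at most $4e^{-c\eta^2N}$ under $(\PP^0)^{\otimes r}$. Since $1+\e NL^2=o(N)$, its probability under $\PP^{\otimes r}$ tends to zero by (\ref{entropy}). Finally, (\ref{D1}) gives $\EE|\mathcal Q(D)-\mathcal Q(D^0)|\leq C\sqrt N\,\EE|D^1|=o(N)$. This proves (\ref{goal}) and Theorem \ref{thm2}.\qed

\end{document}
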